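# Sublogarithmic Communication for Almost Every Distributed Stochastic Approximation Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $M$ agents holds $R$ noisy samples of its own Lipschitz operator. Together they want the root of the average operator, with mean-squared error $\mathcal O(1/N)$, where $N=MR$. Existing methods use order $\log N$ communication rounds. We show that for every Lipschitz operator and almost every right-hand side, $(1+o(1))\log N/\log\log N$ rounds suffice, with each agent sending one sample average per round. The leading constant does not depend on dimension, conditioning or heterogeneity. We prove a matching lower bound, including the constant, for protocols with arbitrary local computation, and we determine how the constant changes with message length. The upper bound also holds without monotonicity, and it improves to $\mathcal O(\log\log N)$ for Q-learning with linear function approximation.**

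## I. Introduction

In distributed stochastic approximation (SA), $M$ agents exchange messages with a server. Agent $i$ has a nonlinear operator $\bar G_i:\mathbb R^d\to\mathbb R^d$, which it sees through $R$ unbiased samples $G_i(\cdot,o_{i,t})$. The operators may differ across agents. The task is:

$$\boxed{\text{Estimate }\theta^\star\text{ with }\bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i\in[M]}\bar G_i.}\tag{1}$$

For $M=1$ this is the problem of Robbins and Monro [2]. A *linear speedup* means a mean-squared error (MSE) of order $1/N$, where $N:=MR$.

Zhu, Mitra and Heath [1] ask how little communication is compatible with a linear speedup and no heterogeneity bias. In their algorithm `DisSACC`, the agents average a batch of samples at a common point, and the server takes one step along the pooled average $\hat G$:

$$\theta^{(t+1)}=\theta^{(t)}+\alpha\hat G(\theta^{(t)}).\tag{2}$$

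This gives MSE $\tilde{\mathcal O}(1/N)$ in $\mathcal O(\kappa^2\log N)$ rounds, where $\kappa$ is the condition number.

The logarithm looks hard to remove. Superlinear methods rely on smoothness near the root, whereas these operators are only Lipschitz. Worst-case oracle bounds are logarithmic too [6]. Those bounds, however, allow an adversary to place the root at an exceptional point of the operator. We therefore ask: *How many rounds does a linear speedup require when the operator is arbitrary but the root is not exceptional?*

Precisely, fix any Lipschitz map $F$ and let $\bar G=F-y$. We allow ourselves to discard a Lebesgue-null set of vectors $y$, and assume no distribution on $F$. Our **contributions** are as follows.

1. We give an algorithm, `DisSAQD`, with the same one-point, one-average rounds as `DisSACC`. It has MSE $\mathcal O(1/N)$ on every instance. For almost every $y$, its expected number of rounds is at most $(1+o(1))\log N/\log\log N$.
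2. With $(\log N)^{a+o(1)}$ bits per round, the optimal leading constant is exactly $1/(1+2a/d)$. The lower bound places no restriction on what the agents compute or send.
3. For almost every $y$, monotonicity can be dropped, and the error can be brought down to the Polyak–Ruppert constant. For Q-learning, $\mathcal O(\log\log N)$ rounds suffice for almost every reward perturbation.

**Related Works.** Three lines of work are relevant.

*Communication in distributed SA.* Linear speedups were established for homogeneous agents in [3], and without heterogeneity bias in [4], [5], [1]. The multi-round lower bounds of [7], [8] apply to restricted classes of algorithms, and [7] asks for bounds without such restrictions. Unrestricted worst-case bounds are known for intersecting two monotone curves [9]. Batched stochastic oracles are studied in [10].

*Superlinear root finding.* Nonsmooth Newton methods require semismoothness [11]. Quasi-Newton rates of the form $t^{-t/2}$ [12], and the recent distributed method of [13], require Lipschitz derivatives. The closest results to ours are scalar. An average cost of $\log\log(1/\varepsilon)$ is known for random smooth functions [14]. For concave functions, [15] obtains superlinear convergence by summing changes of slope. A Lipschitz map need not have summable changes of slope, or a derivative that is continuous anywhere.

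*Tools.* Our upper bound rests on Dorronsoro's quantitative form of Rademacher's theorem [16]. Reusing a Jacobian is due to Shamanskii [17], and growing batches are standard [21]. Our hard instance is a stopped random Takagi-type series; see [18] for the role of square-summable coefficients. We analyze it with density-restoring partitions [19], following their use for pointer chasing in [20].

## II. Problem Formulation

We use the assumptions of [1]. Vector norms are Euclidean, matrix norms are operator norms, and $\mathbb B(x,r)$ is a closed ball.

**Assumption 1** (Lipschitzness)**.** *There are $L,\sigma\ge1$ such that each $\bar G_i$ is $L$-Lipschitz and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$ for all $\theta,o$.*

**Assumption 2** (1-point strong monotonicity)**.** *There are a root $\theta^\star\in\mathbb B(0,\sigma)$ and $\mu\in(0,1]$ with $\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2$ for all $\theta$.*

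**Assumption 3.** *Samples are I.I.D. within each agent and independent across agents, with $\mathbb E[G_i(\theta,o_{i,t})]=\bar G_i(\theta)$.*

These assumptions imply

$$\mu\|\theta-\theta^\star\|\le\|\bar G(\theta)\|\le L\|\theta-\theta^\star\|.\tag{3}$$

We consider two kinds of protocol. In both, the server decides when to stop, and $T$ is the number of rounds.

- In an *evaluation protocol of width $B$*, the server broadcasts at most $B$ points per round. Each agent returns its average of fresh samples at each point $u$. The mean of these replies is $\hat G(u)$. `DisSACC` has width one.
- In a *general $B$-bit protocol*, the agents send at most $B$ bits in total per round, with message lengths determined by earlier rounds. A message is any measurable function of the sender's sampled operators, shared randomness and all earlier rounds' messages. Broadcasts are free.

For a fixed bandwidth exponent $a\ge0$, write

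$$\kappa:=\frac L\mu,\qquad K:=\log N,\qquad \ell:=\log\log N,\qquad T_a^\star:=\frac{K}{(1+2a/d)\,\ell}.\tag{4}$$

Finally, let $A_k(x)$ be the mean of the Jacobian $\nabla\bar G$ over $\mathbb B(x,2^{-k})$. Define

$$\beta_k(x)^2:=4^k\operatorname*{avg}_{\|h\|\le2^{-k}}\|\bar G(x+h)-\bar G(x)-A_k(x)h\|^2+\|A_k(x)-A_{k+1}(x)\|^2.\tag{5}$$

The *roughness* of $\bar G$ at $x$ is $S(x):=\sum_{k\ge0}\beta_k(x)^2$. Adding a constant to $\bar G$ does not change it.

## III. Algorithm

This section presents `Distributed SA via Quantitative Differentiation (DisSAQD)`.

**Motivation.** A Lipschitz map is differentiable almost everywhere, but its difference quotients may converge arbitrarily slowly. Differentiability alone therefore gives no rate. What holds at almost every point is $S(x)<\infty$. There are $\mathcal O(K)$ dyadic scales between $1$ and $N^{-1/2}$, so at most of them the map is affine up to a relative error of about $K^{-1/2}$. A Newton step using the slope *at the current scale* should then gain a factor of about $\sqrt K$.

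**Core Idea.** Three difficulties remain. First, (5) controls only averages over a ball, so we randomize the points from which Newton steps are taken. Second, a slope estimate costs $d+1$ rounds, so we reuse it for a block of about $\ell$ steps. Third, the server does not know which scales are rough. It checks each block through the certificate

$$\operatorname{cert}(u):=(\|\hat G(u)\|+\nu)/\mu,$$

where $\nu$ bounds the sampling error, and reverts to (2) if the check fails.

The parameters are

$$H=\lceil R/K^2\rceil,\quad \nu=K^2/\sqrt N,\quad r_{\min}=K\nu,\quad \alpha=\mu/L^2,\quad \lambda=1-1/(2\kappa^2),$$

$$m=\lceil\ell\rceil,\quad q=\ell^4/\sqrt K,\quad n=\lfloor K^{a/d}\rfloor,\quad \varrho=2\kappa(q/n)^m.$$

The server keeps a center $c$ and a radius $r$. Let $\Pi$ denote projection onto $\mathbb B(c,r)\cap\mathbb B(0,\sigma)$.

**Algorithm 1** `DisSAQD`

*Phase I* uses $H$ fresh samples per agent per round. Start from $(c,r)=(0,\sigma)$. While $r>r_{\min}$, run the following block with target

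$$r^+:=\max\left\{\varrho r,\ \tfrac r2\sqrt{r/\sigma},\ r_{\min}\right\}.$$

1. **Slope.** Draw $u_0$ uniformly from $c+[-r,r]^d$. Query $u_0$ and the points $u_0+re_i$, one per round. Let $J$ have columns $(\hat G(u_0+re_i)-\hat G(u_0))/r$. If $J$ is singular, go to step 4.
2. **Shortcut.** Query $u=\Pi(u_0-J^{-1}\hat G(u_0))$. If $\operatorname{cert}(u)\le r^+$, end the block with $(c,r)\leftarrow(u,\operatorname{cert}(u))$.
3. **Fast steps.** Put $c_0=c$ and $r_j=(q/n)^jr$. For $j=0,\dots,m-1$:
   - split $c_j+[-r_j,r_j]^d$ into $n^d$ equal cubes, and query a uniform point of each in one round;
   - take the point $u$ with the smallest $\|\hat G(u)\|$, and set $c_{j+1}=\Pi(u-J^{-1}\hat G(u))$.

   Query $c_m$. If $\operatorname{cert}(c_m)\le r^+$, end the block with $(c,r)\leftarrow(c_m,r^+)$.
4. **Fallback.** From $\theta=c$, repeat $\theta\leftarrow\Pi(\theta+\alpha\hat G(\theta))$ for $\lceil2\kappa^2\log(2r/r^+)\rceil$ rounds. Set $(c,r)\leftarrow(\theta,r^+)$.

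*Phase II.* From $\theta=c$, repeat $\theta\leftarrow\Pi(\theta+\alpha\hat G(\theta))$ for $T_2=\lceil6\kappa^2\ell\rceil$ rounds. The round that has $j$ rounds after it uses $H_j=\lceil(1-\lambda)\lambda^jR/4\rceil$ fresh samples per agent. Output the last iterate $\hat\theta$.

**Remark.** *The width is $n^d\le K^a$. For $a=0$ it is one, and the algorithm differs from `DisSACC` only in how the server chooses points and batch sizes. It does not use the value of $S$.*

## IV. Main Results and Discussion

**Theorem 1** (Main Result)**.** *Under Assumptions 1 to 3, there are $C,N_0$, depending only on $d,L,\mu,\sigma,a$, such that the following holds whenever $N\ge N_0$ and $R\ge K^2$. `DisSAQD` uses at most $R$ samples per agent, always stops within $CK$ rounds, and satisfies*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le\frac{70L^2\sigma^2}{\mu^2MR},\qquad \mathbb E[T]\le\left(1+C\,\frac{\log\ell+S(\theta^\star)}{\ell}\right)T_a^\star.\tag{6}$$

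*These bounds remain valid with each transmitted coordinate encoded in $\mathcal O(\ell^2+\log M)$ bits.*

In the remaining statements, $M$ is fixed and $R\to\infty$. In the corollaries, $F$ is any Lipschitz map and $\bar G=F-y$. "Almost every $y$" excludes a null set that does not depend on $R$.

**Corollary 1** (Sublogarithmic Communication)**.** *For almost every $y$, Assumptions 1 to 3 imply $\mathbb E[T]\le(1+o(1))T_a^\star$. In particular, with width one,*

$$\mathbb E[T]\le(1+o(1))\frac{\log MR}{\log\log MR}.$$

**Theorem 2** (Matching Lower Bound)**.** *Fix $d\ge1$, $M\ge2$, $a\ge0$ and $\varepsilon,\delta\in(0,1)$. There are random maps $F_1,\dots,F_M$, each equal to $-\theta$ plus a $\frac12$-Lipschitz map, with the following property. Let $y$ be an independent uniform point of $[-1,0]^d$, and let agent $i$ observe $\bar G_i=F_i-y$ without noise. If $B\le K^{a+o(1)}$, then every general $B$-bit protocol, and every evaluation protocol of width $B$ with exact replies, satisfies*

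$$\mathbb P\left(T\le(1-\varepsilon)T_a^\star\ \text{ and }\ \|\hat\theta-\theta^\star\|^2\le N^{-1+\varepsilon/2}\right)\le\delta+o(1).\tag{7}$$

*The law of the maps depends neither on $R$ nor on the protocol.*

These instances satisfy our assumptions with $L=3/2$, $\mu=1/2$ and $\sigma=\sqrt d$.

**Corollary 2** (Differences of Convex Functions)**.** *Suppose each coordinate of $F$ is a difference of convex functions. For almost every $y$, Assumptions 1 to 3 imply $\mathbb E[T]=\mathcal O(\log\log MR)$ for `DisSAQD` with unrounded replies. The constant depends on the instance.*

At a root $x$ with invertible derivative $A$, define

$$V(x):=\limsup_{\theta\to x}\operatorname{tr}\big(A^{-1}\Sigma(\theta)A^{-\top}\big),\qquad \Sigma(\theta):=\frac1M\sum_i\operatorname{Cov}\big(G_i(\theta,o_{i,t})\big).$$

For continuous $\Sigma$, this is the Polyak–Ruppert constant [22].

**Corollary 3** (No Monotonicity)**.** *Replace Assumption 2 by the requirement that the set $\mathcal Z$ of roots in $\mathbb B(0,\sigma)$ be nonempty. For almost every $y$, the set $\mathcal Z$ is finite, and a variant of `DisSAQD` satisfies the round bounds of Corollaries 1 and 2 together with*

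$$\limsup_{R\to\infty}\ MR\cdot\mathbb E\big[\operatorname{dist}(\hat\theta,\mathcal Z)^2\big]\le\max_{x\in\mathcal Z}V(x).$$

The proofs are in Section V. We first note several consequences.

• *The Constant Is Optimal.* Suppose a protocol with this bandwidth had MSE $\tilde{\mathcal O}(1/N)$ and $\limsup\mathbb E[T]/T_a^\star\le c<1$, for all admissible maps and almost every $y$. Choose $\varepsilon<1-c$. By Markov's inequality and Fatou's lemma, the probability in (7) would have lower limit at least $1-c/(1-\varepsilon)$. This contradicts Theorem 2 for small $\delta$. In particular, a constant number of rounds is impossible with polylogarithmic messages, even after discarding a null set.

• *Comparison with `DisSACC`.* On almost every instance, the round count falls by an unbounded factor and $\kappa$ leaves the leading term. On every instance, it remains $\mathcal O(\log N)$.

• *Q-Learning.* With bounded features $\phi$, bounded rewards and discount $\gamma_0$, the sampled operator is

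$$\phi(s,u)\Big(\mathrm{reward}+\gamma_0\max_{u'}\phi(s',u')^\top\theta-\phi(s,u)^\top\theta\Big).$$

Splitting each coordinate of $\phi(s,u)$ into positive and negative parts shows that Corollary 2 applies. Adding $\phi(s,u)^\top\zeta$ to the reward shifts $\bar G$ by $\Phi\zeta$, where $\Phi$ is the agents' average of $\mathbb E[\phi\phi^\top]$. If $\Phi$ is invertible, $\mathcal O(\log\log N)$ rounds therefore suffice for almost every $\zeta$ for which a root exists in the ball. No action-gap condition is needed.

• *Lipschitz Equations.* Take noiseless samples and $N=\eta^{-2}$. For almost every $y$ with a solution in the ball, $F(\theta)=y$ can be solved to accuracy $\mathcal O(\eta)$ with $(2+o(1))\log(1/\eta)/\log\log(1/\eta)$ expected evaluations, and the constant 2 is optimal. This is the quasi-Newton rate $t^{-(1/2+o(1))t}$, obtained from Lipschitz continuity alone.

**Remark.** *These are high-accuracy results in fixed dimension. The threshold $N_0$ is very large, and our constants grow at least exponentially in $d$. We make no claim of a gain at moderate sample sizes.*

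## V. Analysis

Throughout, $N$ is large, $x:=\theta^\star$ unless stated otherwise, and $C$ denotes constants independent of $N$.

### A. Upper bound

The first fact is a version of the $L^2$ case of Dorronsoro's theorem [16]. We include the standard proof.

**Fact 1** (Finite Roughness)**.** *For an $L$-Lipschitz map, the integral of $S$ over any unit ball is at most $C_dL^2$.*

*Proof.* Subtract the value at the center of the ball. Multiply by a 1-Lipschitz cutoff that equals one within distance 2 of the center and zero beyond distance 3. This leaves $S$ unchanged on the unit ball, and gives a map $f$ with $\int\|\nabla f\|^2\le C_dL^2$.

Let $\chi$ be the characteristic function of the uniform law on $\mathbb B(0,1)$. It satisfies $|1-\chi(\xi)|\le\|\xi\|$ and $|\chi(\xi)|\le C_d/\|\xi\|$. Put $s=2^{-k}$ and $t=s\|\xi\|$. For $\|h\|\le s$,

$$s^{-1}\big|e^{i\langle\xi,h\rangle}-1-i\langle\xi,h\rangle\chi(s\xi)\big|+\|\xi\|\,|\chi(s\xi)-\chi(s\xi/2)|\le C_d\|\xi\|\min\{t,1/t\}.$$

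The two terms on the left are the magnitudes of the Fourier multipliers for the two terms of (5). The sum of $\min\{t,1/t\}^2$ over dyadic $s$ is bounded uniformly in $\xi$. Plancherel's theorem gives $\int S\le C_d\int\|\nabla f\|^2$. □

Call a block *regular* if $r^+=\varrho r$. Every other block either has target $r_{\min}$, and is then the last, or has $r>4\sigma\varrho^2$. In the latter case $\log(\sigma/r)$ grows geometrically. Since $\log(1/\varrho)=\Theta(\ell^2)$, there are $\mathcal O(\log\ell)$ irregular blocks, costing $\mathcal O(\ell^3)$ rounds in total. There are at most

$$\frac{\log(\sigma/r_{\min})}{\log(1/\varrho)}\le\frac{K}{m\left((1+2a/d)\ell-C\log\ell\right)}\tag{8}$$

regular blocks. All fallbacks together take $\mathcal O(K)$ rounds. Hence Phase I always takes $\mathcal O(K)$ rounds and $\mathcal O(R/K)$ samples per agent.

**Fact 2** (Valid Certificates)**.** *Let $\mathcal G$ be the event that $\|\hat G(u)-\bar G(u)\|\le\nu$ for all Phase I queries. Then $\mathbb P(\mathcal G)\ge1-N^{-2}$. On $\mathcal G$, we have $\|c-x\|\le r$ after every block.*

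*Proof.* All queries have norm at most $3\sqrt d\sigma$. Given the past, each error is an average of $MH\ge N/K^2$ independent, centered, bounded vectors. By Hoeffding's inequality, it exceeds $\nu$ with probability at most $2de^{-K^2/C}$. A union bound over $\mathcal O(K^{a+1})$ queries proves the first claim.

On $\mathcal G$, inequality (3) gives

$$\|u-x\|\le\operatorname{cert}(u)\le\kappa\|u-x\|+2\nu/\mu.\tag{9}$$

This justifies steps 2 and 3. Inductively, $x$ lies in the set onto which $\Pi$ projects, so projection does not increase errors. For step 4, Assumptions 1 and 2 give

$$\|\theta+\alpha\bar G(\theta)-x\|^2\le(1-\kappa^{-2})\|\theta-x\|^2\le\lambda^2\|\theta-x\|^2.\tag{10}$$

The fallback thus ends with error at most $r^+/2+2\nu/\mu$. This is at most $r^+$, because $\nu\le2r^+/K$. □

For a regular block of radius $r$, set

$$C_1=4\kappa\sqrt d,\qquad I=\{k:\varrho r\le2^{-k}\le2C_1r\},\qquad \mathcal E=\sum_{k\in I}\beta_k(x)^2.$$

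Here $|I|=\mathcal O(\ell^2)$, and all $k\in I$ are nonnegative because $r\le4\sigma\varrho^2$. The radii of successive regular blocks have ratio at most $\varrho$. So each $k$ belongs to at most two of the sets $I$, and the values $\mathcal E$ sum to at most $2S(x)$.

**Fact 3** (Few Fallbacks)**.** *Given the history before a regular block, the probability that $\mathcal G$ holds and the block reaches step 4 is at most $C\ell^3\mathcal E/q^2$.*

*Proof.* Let $k$ be the least element of $I$. Put $A=A_k(x)$ and $\Delta(u)=\|\bar G(u)-A(u-x)\|$.

Suppose first that $\|Av\|<\mu/2$ for some unit vector $v$. By (3), $\Delta(x+2^{-k}v/2)\ge\mu2^{-k}/4$. Since $\Delta$ is $2L$-Lipschitz, this forces $\beta_k(x)^2\ge(\mu/8)^2(16\kappa)^{-d}$, and the claim is trivial. We may therefore assume $\|A^{-1}\|\le2/\mu$.

By Cauchy–Schwarz, $\|A_{k'}(x)-A\|^2\le|I|\mathcal E$ for $k'\in I$. So the mean of $\Delta^2$ over $\mathbb B(x,2^{-k'})$ is at most $C\ell^2\mathcal E4^{-k'}$. Let $s_j=r_j/n$ and $\epsilon_0=\mu/(24\sqrt dC_1)$. For each $s\in\{r,s_0,\dots,s_{m-1}\}$ we have $C_1s\in[\varrho r,C_1r]$. By Markov's inequality, the set

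$$\mathcal U_s:=\{u\in\mathbb B(x,C_1s):\Delta(u)>\epsilon_0qs\}$$

has volume at most $Cs^d\ell^2\mathcal E/q^2$.

Each point of step 1 has density at most $(2r)^{-d}$. In fast step $j$, the conditional expected number of points in $\mathcal U_{s_j}$ is at most $\operatorname{vol}(\mathcal U_{s_j})/(2s_j)^d$. Hence, except with probability $C\ell^3\mathcal E/q^2$, step 1 avoids $\mathcal U_r$ and every fast step $j$ avoids $\mathcal U_{s_j}$. Assume this, and assume $\mathcal G$.

We have $\nu\le2r^+/K\le\epsilon_0r_m\le\epsilon_0qs_j$ for every $j<m$. The points of step 1 lie in $\mathbb B(x,C_1r)$. Consequently,

$$\|J-A\|\le4\sqrt d\,\epsilon_0q\le\mu/4,\qquad \|J^{-1}\|\le4/\mu.$$

Suppose $\|c_j-x\|\le r_j$. Then some point of fast step $j$ lies within $2\sqrt ds_j$ of $x$. By (3), the selected point satisfies $\|u-x\|\le2\sqrt d\kappa s_j+2\nu/\mu\le C_1s_j$. Thus

$$\|c_{j+1}-x\|\le\|J^{-1}\|\big(\|J-A\|\,\|u-x\|+\Delta(u)+\nu\big)\le\frac4\mu(4\sqrt dC_1+2)\epsilon_0qs_j\le r_{j+1}.$$

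By induction, $\|c_m-x\|\le r_m$. Now (9) gives $\operatorname{cert}(c_m)\le r^+/2+2\nu/\mu\le r^+$, so step 4 is not reached. □

**Proof of Theorem 1.** *Rounds.* A block takes at most $m+d+3$ rounds before step 4. By (8), these contribute at most $(1+C\log\ell/\ell)T_a^\star$ over the regular blocks. Each fallback takes $\mathcal O(\ell^2)$ rounds. By Fact 3, the expected cost on $\mathcal G$ of fallbacks in regular blocks is at most

$$C\ell^5S(x)/q^2=CS(x)K/\ell^3.$$

Irregular blocks, Phase II and the complement of $\mathcal G$ add $\mathcal O(\ell^3)$. This proves the bound on $\mathbb E[T]$.

*Error.* Phase II uses at most $R/4+T_2$ samples per agent, so the sample budget is respected. On $\mathcal G$, it starts with squared error at most $K^6/N$. The variance of $\hat G$ in the round indexed by $j$ is at most $4L^2\sigma^2/(MH_j)$. By (10),

$$\mathbb E\big[\|\hat\theta-x\|^2\mid\mathcal G\big]\le\lambda^{2T_2}\frac{K^6}N+\sum_{j\ge0}\lambda^{2j}\frac{16\alpha^2L^2\sigma^2}{(1-\lambda)\lambda^jN}\le\frac{1+64\kappa^2\sigma^2}N.$$

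The complement of $\mathcal G$ adds at most $4\sigma^2/N^2$.

*Bits.* In a block, each agent rounds its coordinates to multiples of $r^+/(K\sqrt d)$, and the server replaces $\nu$ by $2r^+/K$ in its certificates. The block arguments used only that errors are at most $\nu$ and that $\nu\le2r^+/K$, so they still apply.

On $\mathcal G$, the mean reply has norm $\mathcal O(r)$. The sum of the agents' integers therefore lies in a known interval of length $\mathcal O(MK/\varrho)$. Each agent sends its integer modulo a number exceeding this length, and the server recovers the sum. This takes $\mathcal O(\ell^2+\log M)$ bits.

In Phase II, use unbiased rounding to multiples of $1/(K\sqrt N)$, which adds $o(1/N)$ to the MSE. Since $MH_j\ge N/(CK^6)$, Hoeffding's inequality bounds all mean replies by $K^5/\sqrt N$, except with probability $\mathcal O(N^{-2})$. The same modular encoding applies. □

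**Proof of Corollary 1.** By Fact 1, the set where the roughness of $F$ is infinite is null. Its image under the Lipschitz map $F$ is also null. For $y$ outside this image, $S(\theta^\star)<\infty$, and (6) applies. □

**Proof of Corollary 2.** By Alexandrov's theorem [23], a convex function has a second-order Taylor expansion almost everywhere. So for almost every $y$ there is a matrix $A$ with $\|\bar G(x+h)-Ah\|\le C\|h\|^2$ for small $h$. By (3), $A$ is invertible.

On $\mathcal G$, once $r$ is below a constant, $\|J-A\|\le C(r+\nu/r)$. The point in step 2 then has

$$\operatorname{cert}(u)\le C(r^2+\nu)\le\max\left\{\tfrac r2\sqrt{r/\sigma},\ r_{\min}\right\}.$$

From then on, every block ends after $d+2$ rounds, and $\mathcal O(\ell)$ blocks finish Phase I. There are $\mathcal O(1)$ earlier blocks. Each of them takes $\mathcal O(\ell)$ rounds, as does Phase II. □

**Proof of Corollary 3.** Discard the images under $F$ of the sphere $\|\theta\|=\sigma$, of the points where $F$ is not differentiable, and of those where its derivative is singular. These images are null by Rademacher's theorem and the area formula [23]. Discard also the null sets used in Corollaries 1 and 2. The roots in the ball are then isolated, so $\mathcal Z$ is finite. By compactness, $\|\bar G(\theta)\|\ge\mu_0\operatorname{dist}(\theta,\mathcal Z)$ on the ball, for some $\mu_0>0$.

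Query an $\ell^{-1/d}$-net of the ball in $\mathcal O(\ell)$ rounds of $H$ samples each. Let $c$ be the point with the smallest reply. Put $r=\ell^{-1/(2d)}$, and form a matrix $J_0$ as in step 1. Except with probability $N^{-2}$, all these errors are at most $\nu$. In that case $\|c-x\|\le C\ell^{-1/d}\le r$ for some $x\in\mathcal Z$, and $J_0=\nabla\bar G(x)+o(1)$.

Multiply all later replies by $-J_0^{-1}$. On any ball of radius $\mathcal O(r)$ about $x$, the new operator is within $o(1)\|\theta-x\|$ of $-(\theta-x)$. It satisfies Assumption 2 there with $\mu=1/2$. It also satisfies Assumption 1 with the known, bounded constant $\max\{1,L\|J_0^{-1}\|\}$.

Run Phase I from $(c,r)$. Its analysis uses Assumption 2 only within distance $2C_1r$ of $x$, so the round bounds persist. To control the exceptional event, output $0$ if $J_0$ is singular or the number of rounds exceeds $K^{3/2}$.

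So far, $o(R)$ samples have been used. In Phase II, take $\lceil6\ell\rceil$ rounds with step-size $1/2$ and $H_j=\lceil2^{-j-1}R'\rceil$, where $R'=(1-o(1))R$ fits the remaining budget. Each step contracts by $1/2+o(1)$. The final MSE is at most

$$o(1/N)+\sum_{j\ge0}\left(\tfrac12+o(1)\right)^{2j}\frac{2^{j+1}(V(x)+o(1))}{4MR'}=\frac{V(x)+o(1)}N.\qquad\square$$

### B. Lower bound

Let $\psi(\theta)=\prod_{i=1}^d\sin^2(\pi\theta_i)$. For $p\in[0,1)^d$, let $D_k(p)$ be the half-open dyadic cube of side $2^{-k}$ containing $p$. We call $k$ its *level*. For a cube $D$ of level $k\ge0$, set

$$\psi_D(\theta)=2^{-k}\psi(2^k\theta)\mathbf 1_D(\theta),\qquad b_k=\frac{c_\star}{\sqrt{k+2}\,\log(k+2)},$$

where $c_\star>0$ is small in terms of $d$ and $\delta$. The gradient of $\psi_D$ is bounded by $C_d$ and is $C_d2^k$-Lipschitz.

A *table* $v$ assigns independent uniform vectors $v_D\in[-1,1]^d$ to the dyadic subcubes of $[0,1)^d$. Start from $h_{-1}=0$. Call a level-$k$ cube *active* if $\|\nabla h_{k-1}\|\le1/4$ throughout it, and define

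$$h_k=h_{k-1}+b_k\sum_{D\text{ active, of level }k}v_D\psi_D,\qquad h=\lim_kh_k.$$

Take independent tables $v^1,v^2$, which give maps $h^1,h^2$. Split the agents into two groups, each containing at least a third of them. Agents in group $g$ receive $F_i(\theta)=-\theta+h^g(\theta)$. Put

$$\bar k=\lceil\log_2N\rceil,\qquad w_k(p)=-\log_2\psi(2^kp).$$

**Fact 4** (Hard Operators)**.** *The map $h$ is $\frac12$-Lipschitz, and $\|h-h_k\|_\infty\le C2^{-k}$. Let $\mathcal A$ be the event that every cube containing the root $x$ is active in both tables and $\max_{k\le\bar k}w_k(x)\le\ell^2$. Then $\mathbb P(\mathcal A)\ge1-\delta-o(1)$. Moreover, the set of integers*

$$\mathcal W:=\mathbb Z\cap\bigcup_{k\le\bar k:\ w_k(x)>\sqrt\ell}[k,k+w_k(x)]$$

*has expected size $o(K)$.*

*Proof.* For small $c_\star$, each added term has Jacobian norm at most $1/4$. Terms of one level live on disjoint cubes, so $\|\nabla h_k\|\le1/2$ by induction. The bound on $h-h_k$ is a geometric series.

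Since $h$ vanishes outside the unit cube, $x$ lies in that cube. The average of the $F_i$ is $\frac32$-Lipschitz, so given the tables, $x$ has density at most $(3/2)^d$. Up to this factor, we may bound probabilities and nonnegative expectations as if $x$ were uniform and independent of the tables.

For fixed $x$, the matrices $b_jv_{D_j(x)}\nabla\psi_{D_j(x)}(x)^\top$ are independent and centered. Their total variance is at most $C_dc_\star^2$. By Kolmogorov's maximal inequality, all their partial sums have norm at most $1/8$, except with probability $C_dc_\star^2$.

The oscillation of $\nabla h_{k-1}$ on $D_k(x)$ is at most $C_d\sum_{j<k}b_j2^{j-k}\le1/8$. On the event just described, induction therefore shows that every $D_k(x)$ is active. Choose $c_\star$ so that the exceptional probability for both tables, multiplied by $(3/2)^d$, is at most $\delta$.

For uniform $x$, we have $\mathbb P(w_k(x)>u)\le d\,2^{-u/(2d)}$. Summing over $k\le\bar k$ proves the remaining claims. □

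Let $\Omega$ be a finite alphabet and $\gamma=\ell^{-2}$. The *deficiency* of a nonempty set $\mathcal V\subseteq\Omega^{\mathcal J}$ is $\log(|\Omega|^{|\mathcal J|}/|\mathcal V|)\ge0$. Call $\mathcal V$ *dense* if a uniform $v\in\mathcal V$ satisfies

$$\mathbb P(v_{\mathcal I}=u)\le e^{\gamma|\mathcal I|}|\Omega|^{-|\mathcal I|}\quad\text{for all }\mathcal I\subseteq\mathcal J\text{ and all }u.$$

**Fact 5** (Density Restoration [19])**.** *The set $\mathcal V$ can be partitioned so that each part is constant on some coordinate set $\mathcal I$ and dense on the remaining coordinates. For the part containing a uniform element of $\mathcal V$, the expected deficiency on the remaining coordinates is at most that of $\mathcal V$ plus $1-\gamma\mathbb E|\mathcal I|$.*

*Proof.* Let $\mathcal V'$ be the set not yet assigned. Choose a maximal $\mathcal I$, possibly empty, for which some value $u$ has frequency at least $e^{\gamma|\mathcal I|}|\Omega|^{-|\mathcal I|}$ in $\mathcal V'$. Remove the part $\{v\in\mathcal V':v_{\mathcal I}=u\}$, and repeat.

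Maximality makes each part dense. Its deficiency exceeds that of $\mathcal V$ by at most $\log(|\mathcal V|/|\mathcal V'|)-\gamma|\mathcal I|$. The logarithm has mean at most $\int_0^1\log(1/s)\,ds=1$. □

**Fixed entries and probes.** Pad or truncate the protocol to exactly $T=\lfloor(1-\varepsilon)T_a^\star\rfloor$ rounds. Condition on $y$, on the protocol's randomness, on all table entries of level above $\bar k$, and on the residues modulo $2^{-\bar k}$ of all other entries. Two finite tables remain. Their entries are independent, and each coordinate is uniform on a grid of $2^{\bar k+1}$ points.

We maintain a *record* that determines the transcript. Given the record, the two tables are independent. Each is uniform on a set that is constant on certain *fixed* entries and dense on the others. Each round also produces points called *probes*.

- For a general protocol, each group partitions its current set first by its messages and then by Fact 5. The part containing its table is added to the record. Its probes are the centers of its newly fixed cubes. Messages raise the expected deficiency by at most $B$ per round. Deficiency is nonnegative, so each group has at most $T(B+1)/\gamma$ probes in expectation.
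- For an evaluation protocol, the probes are the queries in the unit cube, and we assign them to group 1. In both tables, we fix and reveal the entries of all cubes containing a query. This determines the replies, since the activity of a cube depends only on its ancestors. All other entries remain uniform.

Let $j^\star=\lfloor\frac12(1-\varepsilon/2)\log_2N\rfloor$. In an extra round $T+1$, assign to group 1 as probes the centers of the $\mathcal O(1)$ level-$j^\star$ cubes within distance $2^{-j^\star}$ of $\hat\theta$.

In both models, three properties hold:

1. Every fixed cube contains a probe from the round in which it was fixed.
2. A group's probes in round $t$ are determined by its own table and the record before round $t$.
3. The expected total number of probes is at most $CTB\ell^2$.

For a probe $p$, let $\operatorname{dep}(p)$ be the largest $j\le\bar k$ with $x\in D_j(p)$. Let $k(p)$ be the least $k\le\bar k$ such that $D_k(p)$ is not fixed in the *other* group's table before this round. Define the overshoot

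$$Z(p):=\big(\operatorname{dep}(p)-k(p)-w_{k(p)}(p)\big)_+,$$

with $Z(p)=0$ if no such level exists.

If $\operatorname{dep}(p)\ge k=k(p)$, the Lipschitz property of $\psi$ gives $2^{-w_k(x)}\le2^{-w_k(p)}+C2^{k-\operatorname{dep}(p)}$. Hence

$$\min\{w_k(p),\ \operatorname{dep}(p)-k\}\le w_k(x)+C,\qquad \operatorname{dep}(p)\le k+w_k(x)+Z(p)+C.\tag{11}$$

**Fact 6** (One Probe)**.** *Let $\tau=d\log2-2\gamma$. Given the record before its round and its own group's table, every probe satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{\tau Z(p)}\big]\le C\ell^2b_{\bar k}^{-d}.$$

*Proof.* Write $k=k(p)$ and $w=w_k(p)$. Both are determined by the conditioning. By (11), $\mathcal A$ and $Z(p)>0$ can hold together only if $w\le\ell^2+C$, so assume this bound.

Let $z>0$ and $j=\lceil k+w+z\rceil$. If $\mathcal A$ holds and $Z(p)\ge z$, then $j\le\bar k$ and $x\in D_j(p)$. So $D_0(p),\dots,D_j(p)$ are active in both tables, and $\|\bar G(p)\|\le C2^{-j}$. With $\pi_g\ge1/3$ denoting the fraction of agents in group $g$, we obtain

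$$\Big\|-p-y+\sum_{g=1}^2\pi_g\sum_{i=0}^jb_i\psi_{D_i(p)}(p)\,v^g_{D_i(p)}\Big\|\le C2^{-j}.\tag{12}$$

Under the conditioning, (12) involves at most $j-k+1$ unfixed entries of the other table. By density, its probability is at most $e^{\gamma(j-k+1)}\le Ce^{\gamma z}$ times its probability for independent uniform entries.

The unfixed entry at level $k$ has coefficient at least $b_{\bar k}2^{-k-w}/3$. Given the other entries, (12) confines each of its $d$ coordinates to an interval of length $C2^{-z}/b_{\bar k}$. This length is at least the grid spacing, because $z\le\bar k$. Therefore

$$\mathbb P\big(\mathcal A,\ Z(p)\ge z\big)\le Cb_{\bar k}^{-d}e^{-(d\log2-\gamma)z}.$$

Integrating against $\tau e^{\tau z}\,dz$ proves the claim. □

**Proof of Theorem 2.** Let $Z_t$ be the largest overshoot in round $t$, or zero if that round has no probe. Fact 6 and properties 2 and 3 give

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t=1}^{T+1}e^{\tau Z_t}\Big]\le CTB\ell^4b_{\bar k}^{-d}.$$

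We have $\log B\le(a+o(1))\ell$ and $\log(1/b_{\bar k})=(\frac12+o(1))\ell$. Apply Markov's inequality, and then Jensen's inequality to the average over $t$. Together with Fact 4, this shows that with probability at least $1-\delta-o(1)$,

$$|\mathcal W|=o(K),\qquad \frac1{T+1}\sum_tZ_t\le\frac{\log(CB\ell^5b_{\bar k}^{-d})}{\tau}\le\frac{(1+2a/d+o(1))\,\ell}{2\log2}.\tag{13}$$

Let $\Lambda_t$ be the largest depth of a probe up to round $t$, with value $-1$ if there is none. Suppose $\Lambda_t>\Lambda_{t-1}$, and let $p$ attain $\Lambda_t$. The cube $D_{\Lambda_{t-1}+1}(p)$ contains $x$, so it contains no earlier probe. By property 1, it was not fixed before round $t$. Thus $k:=k(p)\le\Lambda_{t-1}+1$.

By (11), all but $Z_t+C$ of the integers in $(\Lambda_{t-1},\Lambda_t]$ lie in $[k,k+w_k(x)]$. The integers of this last interval either all belong to $\mathcal W$ or number at most $\sqrt\ell+1$. The intervals $(\Lambda_{t-1},\Lambda_t]$ are disjoint. So on the event (13),

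$$\Lambda_{T+1}\le|\mathcal W|+\sum_{t=1}^{T+1}\big(Z_t+\sqrt\ell+C\big)\le\tfrac12(1-\varepsilon+o(1))\log_2N<j^\star.$$

On the other hand, $\|\hat\theta-x\|^2\le N^{-1+\varepsilon/2}$ implies $\|\hat\theta-x\|\le2^{-j^\star}$. One of the final probes then has depth at least $j^\star$. Hence this error bound has probability at most $\delta+o(1)$, which is (7). □

## References

[1] F. Zhu, A. Mitra, and R. W. Heath Jr., "Distributed stochastic approximation with constant communication."

[2] H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, 1951.

[3] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *ICML*, 2022.

[4] P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, and E. Moulines, "SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning," in *NeurIPS*, 2024.

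[5] F. Zhu, A. Mitra, and R. W. Heath, "Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling," arXiv:2504.11645, 2025.

[6] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[8] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," in *NeurIPS*, 2024.

[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *PODS*, 2019.

[10] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," in *COLT*, 2018.

[11] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, 1993.

[12] A. Rodomanov and Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," *Mathematical Programming*, 2022.

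[13] E. R. Obzherin, R. M. Mozhaev, A. V. Gasnikov, M. Takáč, A. D. Agafonov, and D. I. Kamzolov, "Certified residual quasi-Newton methods for distributed variational inequalities," arXiv:2609.22481, 2026.

[14] E. Novak, K. Ritter, and H. Woźniakowski, "Average-case optimality of a hybrid secant-bisection method," *Mathematics of Computation*, 1995.

[15] "Minimax-optimal root finding for monotone concave functions," arXiv:2612.46638.

[16] J. R. Dorronsoro, "A characterization of potential spaces," *Proceedings of the American Mathematical Society*, 1985.

[17] V. E. Shamanskii, "A modification of Newton's method," *Ukrainian Mathematical Journal*, 1967.

[18] N. Kôno, "On generalized Takagi functions," *Acta Mathematica Hungarica*, 1987.

[19] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *FOCS*, 2017.

[20] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," in *ITCS*, 2025.

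[21] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, 2012.

[22] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, 1992.

[23] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
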